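# Relational Learning with One Network: Exact Degree Conditions for Consistency and Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational models are often fitted to a single network. Xiang and Neville (2011) showed that the maximum pseudolikelihood estimator (MPLE) is then consistent and asymptotically normal, provided that degrees are bounded and dependence is weak. Other limit theorems dispense with weak dependence but bound the total interaction at each node. With tied parameters, this again excludes the hubs found in real networks. We determine exactly how large the degrees may be. For an arbitrary sequence of degree bounds, we give necessary and sufficient conditions for the MPLE to be consistent, $\sqrt n$-consistent, and asymptotically mixed normal in every identifiable model that respects the bounds. No dependence condition is used. The conditions for normality involve a third moment of the degrees in general, and only a first moment when the model has one relational parameter. We also find the exact worst-case rates on scale-free networks, and we show that a degree-weighted MPLE is asymptotically mixed normal however large the hubs are.

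## 1 Introduction

In many applications of relational learning, the training set is one graph whose nodes carry attributes and labels. A larger training set is a larger graph, and the dependence among the labels does not disappear as it grows. The likelihood of such data is usually intractable, so the parameters are commonly estimated by pseudolikelihood (Besag, 1975).

Xiang and Neville (2011) justified this practice for templated Markov networks under two assumptions. The first bounds all degrees by a constant. The second, weak dependence, restricts the covariance of the sufficient statistic to linear growth. The second assumption can be avoided if the limiting variance is allowed to be random, as Comets and Janžura (1998) showed on lattices and Deb (2025) showed on general graphs. Deb's theorem, however, requires the interactions at each node to have a bounded sum. When every edge carries the same coupling, this is a bound on the degrees. Social networks and citation graphs have heavy-tailed degrees and do not meet it.

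In this paper we replace the constant bound by an arbitrary sequence $d_1\ge\dots\ge d_n$, where node $i$ may have degree $O(d_i)$. Let $h$ be the largest $i$ with $d_i\ge i$. Our main results (Propositions 2 and 4) state that the MPLE has a property below, in every identifiable model respecting the bounds, **if and only if** the corresponding condition holds.

| Property | General templates | One nonzero relational parameter |
|---|---|---|
| Consistency | $h=o(n)$ | $h=o(n)$ |
| $\sqrt n$-consistency | $\sum_{i\le h}\min(d_i,\sqrt n)=O(\sqrt n)$ and $\sum_{i>h}d_i^3=O(n)$ | $h=O(\sqrt n)$ and $\sum_{i>h}d_i=O(n)$ |
| Mixed normality | $\sum_{i\le h}d_i=o(\sqrt n)$ and $\sum_{i>h}d_i^3=O(n)$ | $h=o(\sqrt n)$ and $\sum_{i>h}d_i=O(n)$ |

Sufficiency holds regardless of phase transitions. Necessity holds even among weakly dependent models. Thus the MPLE is consistent in every identifiable model with $o(n^2)$ cliques. For logistic regression with a nonzero peer effect, its limit theory extends to scale-free networks with finite mean degree. When the conditions fail, the MPLE can lose a power of $n$ in accuracy, and we show that a simple reweighting recovers this loss.

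Section 2 sets out the model and two basic estimates. Section 3 treats consistency and normality, and Section 4 applies the results to scale-free networks. Related work and conclusions follow. The central limit theorem and the counterexamples are proved in the appendix.

## 2 Model Formulation

We consider a sequence of networks indexed by the number of nodes $n$. The symbol $c$ denotes a positive constant that may change from line to line, and $\lesssim$ denotes inequality up to a constant. Constants may depend on the sequence of models but not on $n$.

### 2.1 Templated Markov Networks

The nodes $1,\dots,n$ carry labels $y_i$ in a fixed finite set $\mathcal Y$. The cliques $C$ are distinct node sets of bounded size. Each has a feature vector $\phi_C(y_C)\in\mathbb R^p$, and the features are uniformly bounded. We condition on the attributes and absorb them, together with the choice of template, into $\phi_C$. The model is

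$$P_\theta(y)=\frac{\exp\langle\theta,T(y)\rangle}{Z(\theta)},\qquad T(y)=\sum_C\phi_C(y_C).$$

The parameter space $\Theta\subset\mathbb R^p$ is fixed, compact and convex, and the true parameter $\theta_0$ is a fixed interior point. Probabilities refer to $P_{\theta_0}$ unless indicated otherwise. The *degree* of a node is the number of cliques containing it.

The pseudolikelihood components form a family $\mathcal S$ of nonempty node sets of bounded size, with each node in a bounded number of them. Singletons give Besag's estimator. For $S\in\mathcal S$, put $\ell_S(\theta)=\log P_\theta(y_S\mid y_{-S})$. Its gradient and negative Hessian are

$$s_S(\theta)=T-E_\theta[T\mid y_{-S}],\qquad I_S(\theta)=\mathrm{Cov}_\theta[T\mid y_{-S}].$$

The MPLE $\tilde\theta$ maximizes $\ell=\sum_S\ell_S$ over $\Theta$. The maximum likelihood estimator (MLE) $\hat\theta$ maximizes $P_\theta(y)$ over $\Theta$.

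We call two node sets *adjacent*, written $S\sim S'$, if they intersect or some clique meets both. In particular $S\sim S$. Two facts are used throughout:

$$E[s_S(\theta_0)\mid y_{-S}]=0,\qquad \ell_{S'}\text{ does not depend on }y_S\text{ unless }S'\sim S.\tag{1}$$

### 2.2 Degree Envelopes and Identifiability

**Definition 1 (Degree envelope).** *An envelope $d$ specifies, for each $n$, integers $d_1\ge\dots\ge d_n\ge1$. A sequence of networks respects it if $\deg(i)\lesssim d_i$ uniformly in $i$ and $n$. We set $h=\max\{i:d_i\ge i\}$ and, for $r\in\{0,1\}$,*

$$A_r=\sum_{i\le h}\min(d_i^{\,r},\sqrt n),\qquad B_r=\sum_{i>h}d_i^{\,1+2r}.$$

Bounded degree corresponds to $d_i\equiv1$. Every network respects the envelope obtained by sorting the numbers $\max(1,\deg(i))$.

**Definition 2 (Identifiability).** *The model is identifiable if there are constants $D,\kappa>0$ and subfamilies $\mathcal S_0\subset\mathcal S$ with two properties. First, all nodes of $U=\bigcup_{S\in\mathcal S_0}S$ have degree at most $D$. Second, for large $n$ and every labeling outside $U$,*

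$$\sum_{S\in\mathcal S_0}\bar I_S\succeq\kappa n\,\mathrm{Id},$$

*where $\bar I_S$ is the average of $I_S(0)$ over all labelings of $U$.*

This condition plays the role of the invertibility of the within-component covariance in Xiang and Neville (2011). It does not involve $\theta_0$ and says nothing about correlations. We verify it for a standard model in Section 4.

**Definition 3 (Model classes).** *$\mathcal M_1(d)$ is the class of all identifiable sequences of models, with their components, that respect $d$. The subclass $\mathcal M_0(d)$ consists of those with one nonzero relational parameter. That is, coordinates $2,\dots,p$ of $\phi_C$ vanish whenever $|C|>1$, and the first coordinate of $\theta_0$ is nonzero.*

Ising and Potts models with a nonzero coupling and any fixed number of node covariates are of the latter type.

For a component $S$, let $i(S)$ be its smallest node and put $d_S=d_{i(S)}$. Then $S$ meets $O(d_S)$ cliques and is adjacent to $O(d_S)$ components. Each node equals $i(S)$ for $O(1)$ components. The *core* consists of the $O(h)$ components with $i(S)\le h$. The remaining components form the *bulk* and satisfy $d_S\le h$.

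**Lemma 1.** *In an identifiable model, with probability tending to one,*

$$\sum_{S\in\mathcal S_0}I_S(\theta)\succeq cn\,\mathrm{Id}\quad\text{for all }\theta\in\Theta.\tag{2}$$

*Moreover, $\mathrm{Cov}_\theta(T)\succeq cn\,\mathrm{Id}$ for all $\theta\in\Theta$ and large $n$.*

**Proof.** For $S\in\mathcal S_0$, let $N_S$ be the set of nodes of $U$ adjacent to $S$. The matrix $I_S(0)$ is bounded and depends on $y_U$ only through $y_{N_S}$. Degrees in $U$ are bounded, so greedy coloring splits $\mathcal S_0$ into a bounded number of classes within which the sets $N_S$ are pairwise nonadjacent.

Fix a class and condition on the labels outside its sets $N_S$. Under any $P_\theta$ with $\theta\in\Theta$, the vectors $y_{N_S}$ are then independent, and each takes every value with probability at least $c$. Hence the conditional mean of $I_S(0)$ is at least $c\bar I_S$. By Hoeffding's inequality, the sum of $I_S(0)$ over the class is within $n^{2/3}$ of its conditional mean with probability tending to one, uniformly in $\theta$. Summing over the classes gives $\sum_{\mathcal S_0}I_S(0)\succeq cn\,\mathrm{Id}$.

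For $S\in\mathcal S_0$ and $\theta\in\Theta$, all conditional probabilities of $y_S$ are at least $c$. A variance is a minimal mean squared deviation, so $I_S(\theta)\succeq cI_S(0)$. This proves (2), uniformly over the true parameter.

Finally, condition on the labels outside the components of one class. The law of total covariance gives $\mathrm{Cov}_\theta(T)\succeq\sum E_\theta I_S(\theta)$, where the sum runs over that class. Average over the classes and apply (2). □

**Lemma 2.** *In $\mathcal M_r(d)$ there are a fixed ball $\Theta_0$ about $\theta_0$ and numbers $b_S\asymp d_S^{\,r}$ with the following properties. We have $\|s_S(\theta_0)\|_{L^3}\le b_S$. On $\Theta_0$, the matrix $I_S$ has norm at most $b_S^2$ and is $b_S^3$-Lipschitz. For any $\mathcal A\subset\mathcal S$ and deterministic weights $w_S\ge0$,*

$$E\Big|\sum_{S\in\mathcal A}w_Ss_S(\theta_0)\Big|^2\le\sum_{S,S'\in\mathcal A,\ S\sim S'}w_Sb_S\,w_{S'}b_{S'}\lesssim\sum_{S\in\mathcal A}d_Sw_S^2b_S^2.\tag{3}$$

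**Proof.** The derivative of $I_S$ is the conditional third central moment of $T$. The three bounds on $s_S$ and $I_S$ therefore follow once we show that $E_\theta[|s_S(\theta)|^3\mid y_{-S}]\lesssim d_S^{3r}$ on $\Theta_0$.

For $r=1$, changing $y_S$ changes $T$ by $O(d_S)$, which suffices. For $r=0$, choose $\Theta_0$ so that $|\theta_1|\ge c$ on it. Given $y_{-S}$, coordinates $2,\dots,p$ of $T$ vary by $O(1)$. Let $F(z)$ be the first coordinate when $y_S=z$, and let $z^*$ maximize $\theta_1F$. Then

$$P_\theta(z\mid y_{-S})\lesssim e^{-c|F(z)-F(z^*)|}.$$

There are $O(1)$ values of $z$, so $F-F(z^*)$ has a bounded third absolute moment.

By (1), the scores of nonadjacent components are uncorrelated, which gives the first inequality in (3). The second follows from $2ab\le a^2+b^2$. □

## 3 Asymptotic Analysis of Estimators

We first bound the estimation error and then study its distribution. Each sufficient condition is matched by a counterexample.

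### 3.1 Asymptotic Consistency

The score of a hub can be very large, but the amount by which a hub can raise the objective is small. To use this, define the *gain* of a family $\mathcal A\subset\mathcal S$ by

$$\Delta(\mathcal A)=\sup_{\theta\in\Theta}\sum_{S\in\mathcal A}\big(\ell_S(\theta)-\ell_S(\theta_0)\big).$$

The gain is nonnegative and subadditive over disjoint families. The next lemma combines the coding sets of Besag (1974) with a bound on the normalizing sum of Shtarkov (1987).

**Lemma 3.** *If $\mathcal A$ consists of $N$ pairwise nonadjacent components, then $E\Delta(\mathcal A)\lesssim\log(2+N)$, whatever their degrees.*

**Proof.** Let $N\ge1$ and condition on the labels outside these components. The $y_S$ are then independent, with laws $q_{S,\theta}$. The log-odds $\lambda_{S,z',z}(\theta)=\log\big(q_{S,\theta}(z')/q_{S,\theta}(z)\big)$ are affine in $\theta$.

Partition $\Theta$ according to the signs of the $O(N^3)$ affine functions $\lambda_{S,z',z}-j/N$, for integers $|j|\le N^2$. This hyperplane arrangement has $O(N^{3p})$ cells. If $\theta$ and $\theta'$ share a cell, then the two values of any log-odds differ by at most $1/N$, or both exceed $N$, or both are below $-N$.

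We claim that $q_{S,\theta}(z)\le q_{S,\theta'}(z)+O(1/N)$. If some $\lambda_{S,z',z}(\theta)$ exceeds $N$, the left side is at most $e^{-N}$. Otherwise

$$\frac1{q_{S,\theta'}(z)}=\sum_{z'}e^{\lambda_{S,z',z}(\theta')}\le\frac{e^{1/N}}{q_{S,\theta}(z)}+O(e^{-N})\le\frac{1+O(1/N)}{q_{S,\theta}(z)},$$

and the claim again follows. Choosing one $\theta'$ in each cell, we find that the conditional expectation of $e^{\Delta(\mathcal A)}$ is

$$\sum_{(z_S)}\sup_\theta\prod_Sq_{S,\theta}(z_S)\lesssim N^{3p}\big(1+O(1/N)\big)^N\lesssim N^{3p}.$$

Jensen's inequality completes the proof. □

**Proposition 1.** *Let $n_j=\#\{i:d_i\ge2^j\}$. In $\mathcal M_r(d)$, both of the following bounds hold:*

$$|\tilde\theta-\theta_0|=O_P\Big(\frac{A_r+\sqrt{B_r}}n\Big),\tag{4}$$

$$|\tilde\theta-\theta_0|=O_P\Big(\sqrt{\frac Wn}\Big),\qquad W=h+\sum_{j\ge0:\,2^j\le h}2^j\log\Big(2+\frac{n_j}{2^j}\Big).\tag{5}$$

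**Proof.** Put $u=\tilde\theta-\theta_0$. On the event (2), $\ell$ is strongly concave on $\Theta$, so

$$cn|u|^2\le\ell(\tilde\theta)-\ell(\theta_0).\tag{6}$$

For (4), let $\mathcal A$ be the family of core components with $d_S^{\,r}>\sqrt n$, and let $k$ be its size. Then $k\lesssim A_r/\sqrt n$. Lemma 3, applied to each component separately, gives $E\Delta(\mathcal A)\lesssim k$.

Let $g$ be the sum of $s_S(\theta_0)$ over $S\notin\mathcal A$. The triangle inequality on the core and (3) on the bulk give $\|g\|_{L^2}\lesssim A_r+\sqrt{B_r}$. By concavity, the right side of (6) is at most $\Delta(\mathcal A)+|g||u|$. Therefore

$$|u|\lesssim\sqrt{\Delta(\mathcal A)/n}+|g|/n.$$

Since $\sqrt{k/n}\le k/\sqrt n\lesssim A_r/n$, this proves (4).

For (5), it suffices by (6) to show that $E\Delta(\mathcal S)\lesssim W$. The core contributes $O(h)$. There are $O(n_j)$ bulk components with $2^j\le d_S<2^{j+1}$. Greedy coloring splits them into $\chi_j\asymp2^j$ classes, possibly empty, of pairwise nonadjacent components. By Lemma 3 and concavity of the logarithm, these classes contribute $O\big(\chi_j\log(2+n_j/\chi_j)\big)$. Summing over $j$ gives the result. □

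The necessity of our conditions rests on the following lemma, proved in Appendix A.2.

**Lemma 4.** *Fix an envelope $d$. Each statement below holds for some sequence of models with $p=2$, binary labels, cliques of size at most two, singleton components, and $\mathrm{Cov}(T)=O(n)$.*

*i) In $\mathcal M_0(d)$, for large $n$, we have $|\tilde\theta-\theta_0|\ge c(h+\sqrt{B_0})/n$ with probability at least $1/8$.*

*ii) In $\mathcal M_r(d)$, if $A_r/\sqrt n$ or $B_r/n$ is unbounded, then $\sqrt n(\tilde\theta-\theta_0)$ is not tight.*

*iii) In $\mathcal M_r(d)$, if $A_r/\sqrt n\not\to0$, then $\sqrt n(\tilde\theta-\theta_0)$ is not tight or has a subsequential limit that is not a mixture of centered normal laws.*

**Proposition 2.** *Let $d$ be any envelope and $r\in\{0,1\}$.*

*i) The MPLE is consistent throughout $\mathcal M_r(d)$ if and only if $h=o(n)$.*

*ii) It is $\sqrt n$-consistent throughout $\mathcal M_r(d)$ if and only if $A_r=O(\sqrt n)$ and $B_r=O(n)$.*

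**Proof.** Since $n_j\le n$, we have $W\lesssim h\log(2+n/h)$, which is $o(n)$ when $h=o(n)$. Sufficiency in i) follows from (5), and in ii) from (4). Necessity follows from Lemma 4 i) and ii), together with $\mathcal M_0(d)\subset\mathcal M_1(d)$. □

Because $h^2\le\sum_id_i$, part i) covers every identifiable model with $o(n^2)$ cliques. Because $A_0=h$, inequality (4) and Lemma 4 i) also show that the worst-case rate in $\mathcal M_0(d)$ is exactly $(h+\sqrt{B_0})/n$, for every envelope.

For comparison, a standard covering argument shows that the MLE needs no condition on the envelope.

**Proposition 3.** *In every identifiable model, $|\hat\theta-\theta_0|=O_P\big(\sqrt{(\log n)/n}\big)$.*

**Proof.** Let $L(\theta)=\log\big(P_\theta(y)/P_{\theta_0}(y)\big)$, so that $Ee^{L(\theta)}=1$. There are polynomially many cliques, so $L$ has a Lipschitz constant polynomial in $n$. Markov's inequality on a net of polynomial size gives $\sup_\Theta L=O_P(\log n)$. By Lemma 1, $L$ is strongly concave and $L(\hat\theta)\ge cn|\hat\theta-\theta_0|^2$. □

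### 3.2 Asymptotic Normality

We now allow deterministic weights $w_S\in(0,1]$. Let $\tilde\theta_w$ maximize $\sum_Sw_S\ell_S$ over $\Theta$, and define

$$H(\theta)=\frac1n\sum_Sw_SI_S(\theta),\qquad\Gamma(\theta)=\frac1n\sum_{S\sim S'}w_Sw_{S'}\,s_S(\theta)s_{S'}(\theta)^\top,$$

where the second sum is over ordered pairs. The variance estimate is $\hat\Sigma=H^{-1}\Gamma H^{-1}$, evaluated at $\tilde\theta_w$. It is computed from local conditional distributions alone.

**Definition 4 (Mixed normality).** *The estimator is asymptotically mixed normal if $\big(\sqrt n(\tilde\theta_w-\theta_0),\hat\Sigma\big)$ is tight and every subsequential limit has the form $(\Sigma^{1/2}Z,\Sigma)$, where $\Sigma\succeq0$ and $Z$ is standard normal and independent of $\Sigma$.*

If $H$ and $\Gamma$ converge to constants, this is ordinary asymptotic normality with the sandwich variance of Xiang and Neville (2011, Proposition 5). We allow $\Sigma$ to be random because it may depend on the phase of the network. Whenever the limits $\Sigma$ are almost surely nonsingular, $\sqrt n\,\hat\Sigma^{-1/2}(\tilde\theta_w-\theta_0)$ converges to a standard normal vector, so the usual confidence regions are valid.

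The following central limit theorem is proved in Appendix A.1.

**Lemma 5.** *Consider a model in $\mathcal M_r(d)$, with weights bounded away from zero on $\mathcal S_0$. Split $\mathcal S$ into disjoint families $\mathcal H$ and $\mathcal B$. For $S\in\mathcal B$, put*

$$R_S=b_S+\sum_{S'\in\mathcal B,\ S'\sim S}w_{S'}b_{S'}.$$

*Then $\tilde\theta_w$ is asymptotically mixed normal if*

$$\sum_{\mathcal H}b_S=o(\sqrt n),\qquad\sum_{\mathcal B}w_Sb_SR_S=O(n),\qquad\sum_{\mathcal B}w_Sb_SR_S^2=o(n^{3/2}).\tag{7}$$

**Proposition 4.** *Let $d$ be any envelope and $r\in\{0,1\}$. The unweighted MPLE is asymptotically mixed normal throughout $\mathcal M_r(d)$ if and only if*

$$\sum_{i\le h}d_i^{\,r}=o(\sqrt n)\qquad\text{and}\qquad\sum_{i>h}d_i^{\,1+2r}=O(n).\tag{8}$$

**Proof.** Condition (8) is equivalent to $A_r=o(\sqrt n)$ and $B_r=O(n)$. Its necessity follows from Lemma 4 ii) and iii).

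For sufficiency, apply Lemma 5 with $w_S=1$, taking $\mathcal H$ to be the core and $\mathcal B$ the bulk. The first condition in (7) follows from the first in (8). The second inequality in (3) gives $\sum_{\mathcal B}b_SR_S\lesssim B_r=O(n)$.

A bulk component has $O(h)$ neighbors, and every bulk component has $b_S\lesssim h^r$. Since $d_i\ge h$ for $i\le h$,

$$\max_{\mathcal B}R_S\lesssim h^{1+r}\le\sum_{i\le h}d_i^{\,r}=o(\sqrt n).$$

Multiplying the last two bounds gives the third condition in (7). □

When (8) fails, it is enough to give the hubs less weight.

**Proposition 5.** *Let $d_S=\max\big(1,\max_{i\in S}\deg(i)\big)$. Fix $D_0\ge1$ and put $w_S=\min\big(1,(D_0/d_S)^3\big)$. Then $\tilde\theta_w$ is asymptotically mixed normal in every identifiable model.*

**Proof.** Use the network's own degree envelope, with $r=1$ and $\mathcal H=\emptyset$. Then $w_Sb_S\lesssim d_S^{-2}$ and $R_S\lesssim d_S$. Both sums over $\mathcal B$ in (7) have $O(n)$ bounded terms. The weights on $\mathcal S_0$ are bounded below, so Lemma 5 applies. □

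This estimator has the same computational form as the MPLE, and the two coincide when all degrees are at most $D_0$.

## 4 Scale-Free Networks

### 4.1 Rates under Power-Law Degrees

The envelope $d_i=\lceil(n/i)^{1/\alpha}\rceil$, with $\alpha>0$, describes networks in which a fraction $O(t^{-\alpha})$ of the nodes have degree above $t$. We call $\rho_n$ the *worst-case rate* of a class if the error is $O_P(\rho_n)$ in every member and, in some member, is at least $c\rho_n$ with probability bounded away from zero.

**Proposition 6.** *For this envelope, the worst-case rates of the MPLE are*

$$\mathcal M_1(d):\ \begin{cases}n^{-\alpha/(2\alpha+2)},&0<\alpha\le2,\\ n^{-(\alpha-1)/(\alpha+1)},&2\le\alpha<3,\\ \sqrt{(\log n)/n},&\alpha=3,\\ n^{-1/2},&\alpha>3,\end{cases}\qquad\mathcal M_0(d):\ \begin{cases}n^{-\alpha/(\alpha+1)},&0<\alpha<1,\\ \sqrt{(\log n)/n},&\alpha=1,\\ n^{-1/2},&\alpha>1.\end{cases}$$

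*Mixed normality holds throughout $\mathcal M_r(d)$ exactly when $\alpha>1+2r$.*

**Proof.** Here $h\asymp n^{1/(\alpha+1)}$, and $\sum_{i\le h}d_i\asymp h^2$ when $\alpha>1$. The sum $B_r$ has order $h^{2+2r}$, $n\log n$ or $n$ according as $\alpha$ is less than, equal to or greater than $1+2r$. The claim about normality follows from Proposition 4. The rates for $\mathcal M_0(d)$ follow from (4) and Lemma 4 i).

For $\mathcal M_1(d)$, inequality (4) gives the upper bounds when $\alpha\ge2$. For every $\alpha$ we have $n_j/2^j\lesssim(h/2^j)^{\alpha+1}$, so $W\lesssim h\sum_{k\ge0}(k+1)2^{-k}\lesssim h$. Thus (5) gives the rate $\sqrt{h/n}$, which is the claim for $\alpha\le2$. The lower bounds for $\mathcal M_1(d)$ are proved in Appendix A.3. □

For $\alpha<3$, the MLE can therefore outperform the MPLE by a power of $n$. The weighted MPLE keeps the rate $n^{-1/2}$ for every $\alpha$.

### 4.2 Logistic Regression with a Peer Effect

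Let $y_v\in\{-1,1\}$ and

$$P(y)\propto\exp\Big(\beta\sum_{\text{edges }uv}y_uy_v+\sum_v\langle\gamma,x_v\rangle y_v\Big).$$

**Corollary 1.** *Suppose that the graphs have at least $cn$ edges and uniformly integrable empirical degree distributions. Suppose also that the $x_v$ are bounded and $\sum_vx_vx_v^\top\succeq cn\,\mathrm{Id}$. Then the singleton MPLE of $(\beta,\gamma)$ is asymptotically mixed normal whenever $\beta\ne0$.*

**Proof.** Use the graph's own envelope. The mean degree is bounded, so $B_0=O(n)$ and $h=o(n)$. Uniform integrability then gives $h^2\le\sum_{i\le h}d_i=o(n)$, so (8) holds with $r=0$.

For identifiability, let $U$ be the set of nodes of degree at most $D$. For a large constant $D$, the set $U$ spans at least $cn$ edges and $\sum_Ux_vx_v^\top\succeq cn\,\mathrm{Id}$. Let $k_v$ count the neighbors of $v$ in $U$, and let $m_v$ be the sum of the labels of its other neighbors. For any $\varepsilon\in(0,1)$, the quadratic form of $\sum_U\bar I_v$ at $(a,z)$ is

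$$\sum_{v\in U}\Big(a^2k_v+(am_v+\langle z,x_v\rangle)^2\Big)\ge cna^2+\varepsilon n\big(c|z|^2-D^2a^2\big).$$

Choosing $\varepsilon$ small verifies Definition 2. □

Uniform integrability holds whenever the degree distribution converges together with its finite mean. The variance of the degrees may diverge, and the coupling may be arbitrarily strong.

## 5 Related Work

The single-network framework and the componentwise MPLE are taken from Xiang and Neville (2011). For finite label sets, our Propositions 2 and 4 replace the degree and dependence assumptions of their Propositions 3 and 5 by exact conditions. Our Proposition 3 removes both assumptions from their Proposition 2.

Central limit theorems based on conditional centering, without mixing, go back to Guyon and Künsch (1992), Jensen and Künsch (1994), and Comets and Janžura (1998). Appendix A.1 follows this line and uses the characteristic-function form of Stein's method due to Bolthausen (1982). The closest recent result is that of Deb (2025), who obtains Gaussian mixture limits and studentized limits for the MPLE under a bounded row-sum condition. Removing weak dependence at bounded degree is therefore essentially known. The contributions here are the extension to unbounded degrees, the necessity of the conditions, and the exact rates.

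Rates for the MPLE from one sample were proved under a bound on the operator norm of the interaction matrix by Chatterjee (2007) and Bhattacharya and Mukherjee (2018). Bounds on its row sums are used by Ghosal and Mukherjee (2020), Dagan et al. (2021), and Mukherjee, Mukherjee and Karmakar (2026). For an unscaled adjacency matrix, either bound forces bounded degree. These papers, like Deb's, also cover dense graphs with vanishing couplings, which our identifiability condition excludes. Mukherjee et al. (2021) treat sparse Erdős–Rényi and related random graphs, obtaining the parametric rate up to logarithmic factors.

Chardon, Pathak and Zhivotovskiy (2026) determine the worst-case size of the log-likelihood ratio in logistic regression. Lemma 3 is a crude multiclass bound of the same type. Weighted composite likelihoods are classical (Lindsay, 1988), and Liu and Ihler (2012) discuss the difficulty that hubs cause for local estimators when many independent samples are available. The quantity $h$ is the h-index of the degree sequence, studied for graphs by Eppstein and Spiro (2012).

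## 6 Conclusion

We have characterized the degree bounds under which pseudolikelihood learning from one network is consistent, $\sqrt n$-consistent and asymptotically mixed normal. Weak dependence is not needed for these conclusions, and assuming it does not relax the conditions. Weighting the components by degree removes the restrictions on the hubs.

The necessity statements concern the worst case over an envelope, so a particular network may behave better. Our results also require information of order $n$ from nodes of bounded degree, and components with bounded overlap. We obtain only a rate for the MLE, and its limit law in this generality is not addressed.

## A Appendix

### A.1 Proof of the Central Limit Theorem

**Proof of Lemma 5.** Write

$$e_S=w_Sb_S,\qquad\xi_S(\theta)=\frac{w_Ss_S(\theta)}{\sqrt n},\qquad\xi_S=\xi_S(\theta_0),\qquad\epsilon_n=n^{-3/2}\sum_{\mathcal B}e_SR_S^2.$$

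By (7), $\epsilon_n\to0$. For $S\in\mathcal B$, let $\eta_S$ and $\bar\eta_S$ be the sums of $\xi_{S'}$ and of $|\xi_{S'}|$, respectively, over $S'\in\mathcal B$ with $S'\sim S$. By Lemma 2,

$$\|\xi_S\|_{L^3}\le e_S/\sqrt n,\qquad\|\bar\eta_S\|_{L^3}\le R_S/\sqrt n.\tag{9}$$

Define

$$X=\sum_{\mathcal B}\xi_S,\qquad H^\circ=\frac1n\sum_{\mathcal B}w_SI_S(\theta_0),\qquad\Gamma^\circ=\sum_{\mathcal B}\xi_S\eta_S^\top,\qquad Q=(H^\circ,\Gamma^\circ).$$

The pair $(X,Q)$ is tight by (3), (7) and (9).

*Step 1: the limit of the score.* All components in this step belong to $\mathcal B$. Obtain $Q^S$ from $Q$ by deleting the terms $I_{S'}$ with $S'\sim S$, and the terms $\xi_{S'}\xi_{S''}^\top$ with $S'\sim S$ or $S''\sim S$. By (1), both $Q^S$ and $X-\eta_S$ are functions of $y_{-S}$. Also,

$$\|Q-Q^S\|\lesssim\sum_{S'\sim S}\Big(\frac{e_{S'}b_{S'}}n+|\xi_{S'}|\bar\eta_{S'}\Big).$$

Interchanging the sums and applying Hölder's inequality with (9), we get

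$$\sum_SE\Big[|\xi_S|\big(\|Q-Q^S\|+|\eta_S|^2\big)\Big]\lesssim\sum_SE\Big[\frac{e_Sb_S}n\bar\eta_S+|\xi_S|\bar\eta_S^2\Big]\lesssim\epsilon_n.\tag{10}$$

Fix $\lambda\in\mathbb R^p$ and a compactly supported Lipschitz function $g$. For $t\in[0,1]$, set

$$g_t(Q)=g(Q)\exp\big((t^2-1)\lambda^\top\Gamma^\circ\lambda/2\big),\qquad f(t)=E\big[e^{it\lambda^\top X}g_t(Q)\big].$$

The functions $g_t$ are bounded and Lipschitz, uniformly in $t$. By (1),

$$E\big[\lambda^\top\xi_S\,e^{it\lambda^\top(X-\eta_S)}g_t(Q^S)\big]=0.$$

Replace $Q^S$ by $Q$, expand $e^{-it\lambda^\top\eta_S}$ to first order, and sum over $S$. By (10), this yields

$$E\big[(\lambda^\top X-it\lambda^\top\Gamma^\circ\lambda)\,e^{it\lambda^\top X}g_t(Q)\big]=O(\epsilon_n).$$

The left side equals $-if'(t)$, so $f(1)-f(0)\to0$. Every subsequential limit $(X_*,H_*,\Gamma_*)$ of $(X,Q)$ therefore satisfies

$$E\big[e^{i\lambda^\top X_*}g(H_*,\Gamma_*)\big]=E\big[e^{-\lambda^\top\Gamma_*\lambda/2}g(H_*,\Gamma_*)\big]$$

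for all such $\lambda$ and $g$. Thus the conditional characteristic function of $X_*$ given $(H_*,\Gamma_*)$ is $e^{-\lambda^\top\Gamma_*\lambda/2}$. It follows that $\Gamma_*\succeq0$ and that $X_*$ is conditionally $\mathcal N(0,\Gamma_*)$.

*Step 2: linearization.* By (7), the components in $\mathcal H$ contribute $o_P(1)$ to $\sum_S\xi_S$. They contribute at most $n^{-1}\sum_{\mathcal H}b_S^2=o(1)$ to $H(\theta)$ on $\Theta_0$. By Lemma 1, the weighted objective is strongly concave with modulus $cn$, with probability tending to one. Hence $\sqrt n(\tilde\theta_w-\theta_0)$ is tight and $H_*\succeq c\,\mathrm{Id}$.

Fix $t>0$ and consider $|\theta-\theta_0|\le t/\sqrt n$. The Lipschitz bound in Lemma 2 gives $\|H(\theta)-H^\circ\|\le t\epsilon_n+o(1)$. Expanding the estimating equation, which holds with probability tending to one, gives

$$\sqrt n(\tilde\theta_w-\theta_0)=(H^\circ)^{-1}X+o_P(1).\tag{11}$$

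*Step 3: the variance estimate.* We show that $\Gamma(\theta)-\Gamma^\circ=o_P(1)$ uniformly over the same values of $\theta$. For these values,

$$|\xi_S(\theta)-\xi_S|\le te_Sb_S/n.$$

Together with (3) and (7), this gives

$$\sum_{S\in\mathcal H}\Big\|\sup_\theta|\xi_S(\theta)|\Big\|_{L^2}=o(1),\qquad\max_{\mathcal A\subset\mathcal S}\Big\|\sup_\theta\Big|\sum_{S\in\mathcal A}\xi_S(\theta)\Big|\Big\|_{L^2}=O(1).$$

Consider the pairs in $\Gamma(\theta)$ that have a member in $\mathcal H$. Group them by that member, taking the first if both belong to $\mathcal H$. By the Cauchy–Schwarz inequality, their total is uniformly $o_P(1)$.

The sum over the remaining pairs differs from $\Gamma^\circ$ by at most

$$\frac{2t}n\sum_{\mathcal B}e_Sb_S\bar\eta_S+\frac{t^2}{n^2}\sum_{S,S'\in\mathcal B,\ S\sim S'}e_Sb_S\,e_{S'}b_{S'}.$$

The first term has mean at most $2t\epsilon_n$. In the second, the pairs with $\min(b_S,b_{S'})\le\sqrt n$ contribute at most $2t^2\epsilon_n$. The other pairs contribute at most $t^2\big(n^{-3/2}\sum_{\mathcal B}e_Sb_S^2\big)^2\le t^2\epsilon_n^2$.

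Consequently $\hat\Sigma=(H^\circ)^{-1}\Gamma^\circ(H^\circ)^{-1}+o_P(1)$. Step 1 and (11) complete the proof. □

### A.2 Proofs of Necessity

**The test networks.** Take $\mathcal Y=\{-1,1\}$, $\Theta=[\frac12,\frac32]\times[-1,1]$, $\theta_0=(1,0)$, and singleton components. There are $\lfloor n/4\rfloor$ isolated nodes with feature $(y_v,0)$ and as many with feature $(0,y_v)$. They ensure identifiability.

Some of the other nodes form disjoint *blocks*. A block $K$ is a complete graph of odd size, and each of its edges has first feature $-y_iy_j$. The block contributes $\sum_{i\in K}L_iy_i$ to the second coordinate of $T$. The *loads* $L_i>0$ always satisfy $\sum_iL_i^2=O(n)$, summed over all blocks. We realize them in one of three ways.

- **Node features.** Bounded loads use the features $(0,L_iy_i)$. The model then has one relational parameter.
- **Edge features.** A common load $L\le|K|-1$ uses the second feature $L(y_i+y_j)/(|K|-1)$ on each edge of $K$.
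- **Leaves.** Node $i$ is joined to $\lceil L_i\rceil$ leaves, each by an edge with feature $(0,L_iy_i/\lceil L_i\rceil)$.

Unused nodes lie in no clique. Leaves and unused nodes have $\ell_v$ constant in $\theta$. When a construction is made along a subsequence, we use no blocks for the other values of $n$.

Under $\theta_0$ the blocks are independent, and the law of each is invariant under reversing all its labels. For a block of size $m$, let $M=\sum_{i\in K}y_i$. Then $P(M=j)$ is proportional to $\binom m{(m+j)/2}e^{-j^2/2}$ for odd $j$. Hence $P(M=j)\le e^{-(j^2-1)/2}$, and every moment of $M$ is bounded uniformly in $m$. By exchangeability, $Ey_iy_j\le EM^2/(m(m-1))$ for $i\ne j$, so

$$E\Big(\sum_{i\in K}L_iy_i\Big)^2\lesssim\sum_{i\in K}L_i^2.\tag{12}$$

The block contributes $(m-M^2)/2$ to the first coordinate of $T$. Thus $\mathrm{Cov}(T)=O(n)$ in all these networks.

The contribution of a block to $\partial_2\ell(\theta_0)$ is

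$$Y_K=\sum_{i\in K}L_i\big(y_i+\tanh(M-y_i)\big).\tag{13}$$

For every $\theta$, its contribution to $\nabla^2\ell(\theta)$ has norm at most

$$\sum_{i\in K}\big((|M|+1)^2+L_i^2\big).\tag{14}$$

Therefore $J=\sup_\Theta\|\nabla^2\ell\|$ has mean $O(n)$. Either $\tilde\theta$ is on the boundary of $\Theta$ or $\nabla\ell(\tilde\theta)=0$, so

$$|\tilde\theta-\theta_0|\ge\min\big(\tfrac12,\ |\partial_2\ell(\theta_0)|/J\big).\tag{15}$$

**Lemma 6.** *Suppose that the load has a common value $L_K$ within each block $K$, and put $\sigma^2=n+\sum_K|K|^2L_K^2$. For large $n$, we have $|\tilde\theta-\theta_0|\ge c\sigma/n$ with probability at least $1/8$.*

**Proof.** Since $m$ is odd, $M\ne0$. If $M\ge1$, every hyperbolic tangent in (13) is nonnegative, and

$$Y_K/L_K\ge M+\tfrac12(m-M)\tanh2\ge m/3.$$

By symmetry, $|Y_K|\ge|K|L_K/3$ always. The derivative $\partial_2\ell(\theta_0)$ is the sum of the $Y_K$ and of $\lfloor n/4\rfloor$ fair signs. Given the absolute values of its terms, it is a sum with independent fair signs and variance at least $c\sigma^2$. Its fourth moment is at most three times the squared variance. The Paley–Zygmund inequality gives $|\partial_2\ell(\theta_0)|\ge c\sigma$ with probability at least $3/16$.

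By Markov's inequality, $J\lesssim n$ with probability at least $15/16$. Finally, $\sigma^2\le n+n\sum_iL_i^2\lesssim n^2$. The claim follows from (15). □

**A packing of blocks.** Let $V_0=\{1,\dots,h\}$. Cut the remaining nodes into consecutive intervals $V_1,V_2,\dots$, where an interval starting at node $i$ has length $m_k=d_i$. The last interval may be truncated. Then $B_r\le\sum_km_k^{2+2r}$.

For each $k\ge1$, the preceding interval $V_{k-1}$ has at least $m_k$ nodes, all with $d_i\ge m_k$. If $m_k\ge6$, place in $V_{k-1}$ a block of odd size between $m_k/4$ and $m_k/2$. These blocks use at most half of the nodes, every node of a block $K$ has $d_i\ge|K|$, and

$$\sum_K|K|^{2+2r}\ge cB_r-O(n).\tag{16}$$

**Proof of Lemma 4 i).** Use unit loads, realized by node features. The packing gives $\sigma\gtrsim\sqrt{B_0}$. A single block of odd size $m\asymp h$, with $m\le n/2$, placed in $V_0$ gives $\sigma\gtrsim h$. For each $n$, choose the construction with the larger $\sigma$ and apply Lemma 6. □

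**A block with unequal loads.** The remaining parts use one more construction. Suppose that $A_r\ge c\sqrt n$ along a subsequence. Let $m$ be the largest odd integer not exceeding $\min(h,n^{2/3})$, and put

$$a_i=\min(d_i^{\,r},\sqrt n),\qquad\Lambda=\sum_{i\le m}a_i.$$

The $a_i$ are nonincreasing and at least one, so $\Lambda\gtrsim\min(A_r,n^{2/3})$. Suppose that $t=t_n\ge1$ satisfies

$$t\sqrt n\lesssim\Lambda,\qquad t^2a_1=o(\Lambda),\qquad t=o(\sqrt n).\tag{17}$$

Form one block on $\{1,\dots,m\}$ with loads $L_i=t\sqrt n\,a_i/\Lambda$. Then

$$L_i\lesssim d_i^{\,r},\qquad\sum_iL_i=t\sqrt n,\qquad\sum_iL_i^2\le t^2na_1/\Lambda=o(n).$$

Realize the loads by node features if $r=0$ and by leaves if $r=1$. This uses $o(n)$ nodes and respects the envelope.

Let $g(M)=\frac12\big(\tanh(M+1)+\tanh(M-1)\big)$. For odd $M$ we have $\frac13\le|g(M)|\le1$. Moreover, $\tanh(M-y_i)=g(M)-y_i\delta(M)$ for some $\delta(M)\in[0,1]$ that does not depend on $i$. By (12) and (13),

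$$\partial_2\ell(\theta_0)/\sqrt n=G_n+t\,g(M)+o_P(1).\tag{18}$$

Here $G_n$ is the contribution of the isolated nodes. It is independent of $M$ and converges in law to $G\sim\mathcal N(0,\frac14)$.

**Proof of Lemma 4 ii).** For $r=0$ the claim follows from part i), so let $r=1$.

Suppose first that $A_1/\sqrt n\to\infty$ along a subsequence. Then $\Lambda/\sqrt n\to\infty$, and (17) holds for some $t\to\infty$. By (15) and (18), $\sqrt n(\tilde\theta-\theta_0)$ is not tight.

Suppose instead that $B_1/n\to\infty$ along a subsequence. Choose $\tau\to\infty$ with $\tau^3n=o(B_1)$. Take the packing and discard the blocks of size at most $\tau$. This removes at most $\tau^3n$ from the left side of (16). Give the remaining blocks the loads

$$L_K=x(|K|-1),\qquad x^2=\min\Big(1,\ n\Big/\sum_K|K|^3\Big),$$

realized by edge features. Then $\sum_iL_i^2\le n$, and

$$\sigma^2\gtrsim x^2\sum_K|K|^4\gtrsim\min(B_1,\tau n).$$

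Thus $\sigma/\sqrt n\to\infty$, and Lemma 6 applies. □

**Proof of Lemma 4 iii).** Pass to a subsequence on which $A_r\ge c\sqrt n$ and either $a_1=o(\sqrt n)$ or $a_1\ge c\sqrt n$. In each case below, we may assume that $\sqrt n(\tilde\theta-\theta_0)$ is tight, since otherwise the claim holds.

*Case 1: $a_1=o(\sqrt n)$.* Use the block with unequal loads and $t=1$. By (14), its contribution to the Hessian is $o_P(n)$. Expanding $\partial_2\ell(\tilde\theta)=0$ and using (18), we obtain

$$\tfrac14\sqrt n\,\tilde\theta_2=G_n+g(M)+o_P(1).$$

Along a further subsequence this converges in law to $\zeta=G+g_*$, where $g_*$ is independent of $G$ and $\frac13\le|g_*|\le1$.

Suppose that $\zeta$ were a centered normal mixture with random variance $V$. For all $z>0$ we would have

$$Ee^{z^2V/2}=Ee^{z\zeta}\le e^{z^2/8+z}.$$

Letting $z\to\infty$ forces $V\le\frac14$ almost surely. But $EV=E\zeta^2\ge\frac14+\frac19$, a contradiction.

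*Case 2: $a_1\ge c\sqrt n$.* Here $r=1$ and $d_1\ge c\sqrt n$. Use the single block $\{1\}$ with load $3\sqrt n$, realized by leaves. With $u=\sqrt n\,\tilde\theta_2$, the equation $\partial_2\ell(\tilde\theta)=0$ becomes

$$F(u)=G_n+3y_1+o_P(1),\qquad F(u)=u/4+3\tanh(3u).$$

Hence $u$ converges in law to $\zeta=F^{-1}(G+3y_1)$, where $y_1$ is a fair sign independent of $G$.

The law of $\zeta$ has a continuous density, whose value at zero is $\frac{37}4\sqrt{2/\pi}\,e^{-18}<\frac1{32}$. Since $F(8)\ge4$, we also have $P(|\zeta|\le8)\ge P(|G|\le1)>\frac12$, so the density exceeds $\frac1{32}$ somewhere. A continuous density of a centered normal mixture is largest at zero. Therefore $\zeta$ is not such a mixture. □

### A.3 Lower Bounds for Power-Law Degrees

We complete the proof of Proposition 6 by applying Lemma 6, with loads realized by edge features.

For $\alpha<3$, place in $V_0$ one block of odd size $m\asymp h$, with load $L=\min(m-1,\sqrt{n/m})$. Then $mL^2\le n$ and

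$$\sigma/n\ge mL/n\asymp\min\big(h^2/n,\sqrt{h/n}\big).$$

Since $h\asymp n^{1/(\alpha+1)}$, this has order $n^{-\alpha/(2\alpha+2)}$ for $\alpha\le2$ and $n^{-(\alpha-1)/(\alpha+1)}$ for $2\le\alpha<3$.

For $\alpha=3$, use the packing with $L_K=|K|-1$. Then $\sum_iL_i^2\le\sum_id_i^2=O(n)$, and (16) gives $\sigma^2\gtrsim B_1\asymp n\log n$.

For $\alpha>3$, use no blocks, so that $\sigma=\sqrt n$. □
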